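\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\begin{frontmatter}

\title{On differentiability of Lipschitz strongly cone paraconvex mappings without normality of the cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a Banach space $Y$ is quasi-reflexive if and only if, for every closed convex pointed cone in $Y$, every locally Lipschitz strongly cone paraconvex mapping from a separable Banach space into $Y$ is generically G\^ateaux differentiable. For mappings on an interval we determine the possible exceptional sets for every $Y$. Exactly four families occur: the countable sets, the sets covered by the non-density points of countably many closed sets, the null sets, and all sets. Which one occurs is decided by finite dimension, quasi-reflexivity and the Radon--Nikod\'ym property.
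\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $X$ and $Y$ be nonzero real Banach spaces and let $\Omega\subset X$ be nonempty, open and convex. Throughout, a \emph{cone} is a closed convex cone $K\subset Y$ which is pointed, i.e.\ $K\cap(-K)=\{0\}$. We write $x\le_K y$ if $y-x\in K$. The cone is \emph{normal} if, for some $\gamma>0$, $0\le_K x\le_K y$ implies $\|x\|\le\gamma\|y\|$. A property holds \emph{generically} if it holds on a dense $G_\delta$ subset of $\Omega$.

\begin{definition}[\cite{Rol11}]
A continuous mapping $f:\Omega\to Y$ is \emph{strongly cone paraconvex} with respect to $K$ if there are $k\in K$, $C\ge0$ and a nondecreasing function $\alpha:[0,\infty)\to[0,\infty)$ with $\lim_{t\downarrow0}\alpha(t)/t=0$ such that
\begin{equation}\label{eq:para}
f(\lambda x+(1-\lambda)y)\le_K\lambda f(x)+(1-\lambda)f(y)+C\min\{\lambda,1-\lambda\}\alpha(\|x-y\|)k
\end{equation}
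for $x,y\in\Omega$ and $\lambda\in[0,1]$. If $C=0$, then $f$ is \emph{$K$-convex}.
\end{definition}

Rolewicz extended the theorems of Asplund and Mazur to such mappings with values in $\R^n$.

\begin{theorem}[\cite{Rol11}, Theorem 3.1]\label{th:rol}
Let $K\subset\R^n$ be a cone and let a continuous $f:\Omega\to\R^n$ satisfy \eqref{eq:para} for each $k$ in the relative interior of $K$. Then $f$ is generically Fr\'echet differentiable if $X$ is an Asplund space, and generically G\^ateaux differentiable if $X$ is separable.
\end{theorem}

He asked what happens when $\R^n$ is replaced by an infinite-dimensional space. Bednarczuk and Le\'sniewski gave the following answer.

\begin{theorem}[\cite{BL18}, Theorem 3.5]\label{th:bl}
Let $X$ be separable, let $Y$ be separable and reflexive, and let $K$ be normal. If $f:X\to Y$ is strongly cone paraconvex and locally vector-bounded, then $f$ is generically G\^ateaux differentiable.
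\end{theorem}

Here local vector-boundedness means that every point has a neighbourhood on which $-k_0\le_K f\le_K k_0$ for some $k_0\in K$. For $K$-convex mappings, generic differentiability was studied by \cite{Bor82,Bor86} and \cite{Kir85}. \cite{VZ13} obtained exceptional sets which are small in stronger senses. They proved, for instance, Fr\'echet differentiability outside a $\Gamma$-null angle-small set when $Y$ is countably Daniell and the space $\mathcal L(X,Y)$ of bounded operators is separable. All these results restrict the cone by normality or by a stronger condition, whereas Theorem \ref{th:rol} allows every cone.

The proof of Theorem \ref{th:bl} relies on two consequences of normality. First, $f$ is locally Lipschitz \citep[Proposition 3.3]{BL18}. Second, $f$ has directional derivatives at all points \citep{BL17}. Some substitute for the first is needed even in a Hilbert space (Example \ref{ex:holder}). We keep it as a hypothesis and ask the following question.

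\medskip
\noindent\emph{For which spaces $Y$ does Theorem \ref{th:rol} hold for all cones and all locally Lipschitz mappings, and how large can the exceptional set be?}
\medskip

We prove that the G\^ateaux assertion holds exactly when $Y$ is \emph{quasi-reflexive}, i.e.\ $\dim Y^{**}/Y<\infty$. In particular, Theorem \ref{th:bl} holds for locally Lipschitz mappings without normality, although directional derivatives may then fail to exist. The Fr\'echet assertion holds only when $\dim Y<\infty$. If $\mathcal L(X,Y)$ is separable, however, it is again equivalent to quasi-reflexivity.

For mappings on an interval we answer the second part of the question for every $Y$. The sets on which differentiability can fail are listed below. RNP stands for the Radon--Nikod\'ym property.

\begin{center}
\small
\begin{tabular}{lll}
\hline
Space $Y$ & Examples & Exceptional sets\\
\hline
finite-dimensional & $\R^n$ & countable sets\\
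quasi-reflexive, $\dim Y=\infty$ & $\ell_2$, James' space & the class $\mathcal D$\\
RNP, not quasi-reflexive & $\ell_1$ & Lebesgue null sets\\
without RNP & $c_0$, $L_1$ & all sets\\
\hline
\end{tabular}
\end{center}

\noindent Here $\mathcal D$ is the $\sigma$-ideal generated by the sets of non-density points of closed sets. In each case one cone with nonempty interior, and mappings convex with respect to it, produce the whole family.

The positive results use the fact that total subspaces of the dual of a quasi-reflexive space are norming \citep{Pet64}, which characterizes these spaces \citep{DL72}. The passage from weak to strong derivatives is an old theme; see \cite{Ale50} and \cite{BaLa03}. The main step in the converse is Proposition \ref{prop:perturb}, which corrects an arbitrary Lipschitz curve in a suitable subspace by a curve of small Lipschitz constant. It rests on the basic sequences of \cite{DJ73}. The way in which we link their subsequences is modelled on the constructions of total subspaces by \cite{Ost87,Ost93}.

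Section \ref{sec:prelim} collects auxiliary and quoted results. G\^ateaux differentiability is proved in Section \ref{sec:gateaux}, the exceptional sets are determined in Section \ref{sec:sets}, and Section \ref{sec:frechet} deals with Fr\'echet differentiability.

\section{Preliminary facts}\label{sec:prelim}

Let $I=(0,1)$ and let $\mu$ be Lebesgue measure. A mapping $f$ is \emph{G\^ateaux differentiable} at $x$ if the norm limit $\lim_{t\to0}(f(x+th)-f(x))/t$ exists for each $h\in X$ and is a bounded linear function of $h$. We denote by $N(f)$ the set of points at which this fails.

Let $K^*=\{\ell\in Y^*:\ell\ge0\text{ on }K\}$. By the separation theorem, $y\in K$ if and only if $\ell(y)\ge0$ for all $\ell\in K^*$. Since $K$ is pointed, $K^*$ separates the points of $Y$. If $f$ satisfies \eqref{eq:para} and $\ell\in K^*$, then $\ell\circ f$ satisfies \eqref{eq:para} for the cone $[0,\infty)$, with $k=1$ and constant $C\ell(k)$.

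Without normality, continuity alone gives no differentiability.

\begin{example}\label{ex:holder}
Let $K$ consist of all $y\in L_2(I)$ such that $\int y\psi\,d\mu\ge0$ for every bounded nondecreasing $\psi$. These $\psi$ span a dense subspace, so $K$ is pointed. The mapping $f(t)=\ind_{(0,t)}$ is $K$-convex, since each function $t\mapsto\int_0^t\psi\,d\mu$ is convex. We have $\|f(t)-f(s)\|=|t-s|^{1/2}$, so $f$ is continuous and nowhere differentiable.
\end{example}

\begin{definition}
For a relatively closed set $F\subset\Omega$ and $h\in X\setminus\{0\}$, let $D_h(F)$ be the set of all $x\in F$ such that $0$ is a Lebesgue density point of $\{s\in\R:x+sh\in F\}$. The class $\mathcal D(\Omega)$ consists of the sets which can be covered by countably many sets of the form $F\setminus D_h(F)$.
\end{definition}

Since $F\setminus D_h(F)$ lies in the boundary of $F$, the members of $\mathcal D(\Omega)$ are meagre. For $\Omega=I$, the set $D(F):=D_h(F)$ does not depend on $h$, and we write $\mathcal D=\mathcal D(I)$. The members of $\mathcal D$ are null by Lebesgue's density theorem, and every closed null set belongs to $\mathcal D$.

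The following properties of scalar functions are well known. We include the proof.

\begin{lemma}\label{lem:scalar}
Let $\phi:\Omega\to\R$ be locally Lipschitz and satisfy \eqref{eq:para} with $K=[0,\infty)$ and $k=1$.
\begin{itemize}
\item[(i)] The one-sided directional derivative $\phi'(x;h)$ exists. It is upper semicontinuous in $x$ and sublinear in $h$.
\item[(ii)] For $h\ne0$, the set $S_h(\phi)=\{x:\phi'(x;h)+\phi'(x;-h)>0\}$ meets each line parallel to $h$ in a countable set and belongs to $\mathcal D(\Omega)$. At each $x\notin S_h(\phi)$ the two-sided derivative in direction $h$ exists and $\phi'(\cdot\,;h)$ is continuous.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $q_x(t)=(\phi(x+th)-\phi(x))/t$. For small $0<s<t$, inequality \eqref{eq:para} with $\lambda=s/t$ gives
\[
q_x(s)\le q_x(t)+C\alpha(t\|h\|)/t .
\]
Hence $\limsup_{s\downarrow0}q_x(s)\le\liminf_{t\downarrow0}q_x(t)$. Thus $\phi'(x;h)$ exists, is finite, and is at most $q_x(t)+C\alpha(t\|h\|)/t$. This bound is continuous in $x$ and tends to $\phi'(x;h)$ as $t\downarrow0$, which gives upper semicontinuity. Positive homogeneity is clear. Subadditivity follows from \eqref{eq:para} at the points $x+2th_1$ and $x+2th_2$ with $\lambda=1/2$.

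(ii) A real function of one variable has unequal one-sided derivatives at only countably many points. This proves the assertion about lines. By (i), $S_h(\phi)$ is the union of the relatively closed sets
\[
F_m=\{x:\phi'(x;h)+\phi'(x;-h)\ge1/m\},
\]
and $D_h(F_m)=\emptyset$. Finally, $-\phi'(\cdot\,;-h)\le\phi'(\cdot\,;h)$, with equality outside $S_h(\phi)$. The left side is lower semicontinuous and the right side is upper semicontinuous, so both are continuous wherever they are equal.
\end{proof}

Closed subspaces of quasi-reflexive spaces are quasi-reflexive \citep{CY57}. A separable quasi-reflexive space has separable bidual. The RNP is separably determined and holds in subspaces of separable duals \citep[Chapter 5]{BeLi00}. Hence quasi-reflexive spaces have the RNP.

\begin{fact}[cf.\ \cite{Pet64}]\label{fact:norming}
Let $Y$ be separable and quasi-reflexive, and let $Z\subset Y^*$ be a closed subspace which separates the points of $Y$. Then $Z^*$ is separable and the canonical mapping $Y\to Z^*$ is an isomorphic embedding.
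\end{fact}

\begin{proof}
We have $Z^*=Y^{**}/Z^\perp$, which is separable. Since $Z^\perp\cap Y=\{0\}$, the space $Z^\perp$ is finite-dimensional. Therefore $Y+Z^\perp$ is closed, and the injective mapping $Y\to Y^{**}/Z^\perp$ has closed range.
\end{proof}

The constructions of Section \ref{sec:sets} use three known theorems.

\begin{theorem}[\cite{DJ73}, Theorem 2]\label{th:dj}
A Banach space which is not quasi-reflexive contains a basic sequence, bounded away from $0$, which splits into subsequences $(e_{j,n})_{n\in\N}$, $j\in\N$, with $\sup_{j,n}\|e_{j,1}+\dots+e_{j,n}\|<\infty$.
\end{theorem}

\begin{theorem}[\cite{Bou80}]\label{th:bourgain}
If a Banach space $H$ fails the RNP, then there is a bounded operator $T:L_1(I)\to H$ which maps weakly compact sets to norm compact sets and for which the measure $A\mapsto T\ind_A$ has no Bochner density.
\end{theorem}

For a Lipschitz curve $u:I\to Y$ put
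\[
\omega(u,t)=\lim_{r\downarrow0}\diam\Big\{\frac{u(t+s)-u(t)}{s}:0<|s|<r\Big\}.
\]
Then $t\in N(u)$ if and only if $\omega(u,t)>0$, and
\begin{equation}\label{eq:osc}
\omega(v,t)\ge\omega(u,t)-2\Lip(v-u).
\end{equation}

\begin{theorem}[\cite{BeLi00}, Theorem 5.21]\label{th:rnp}
If $Y$ has the RNP, then every Lipschitz curve in $Y$ is differentiable almost everywhere. If $Y$ fails the RNP, then there are $\varepsilon>0$ and a $1$-Lipschitz curve $u:I\to Y$ with $\omega(u,t)\ge\varepsilon$ for all $t\in I$.
\end{theorem}

\section{G\^ateaux differentiability}\label{sec:gateaux}

In this section $Y$ is quasi-reflexive and the cone is arbitrary. We first obtain weak$^*$ derivatives in a separable dual space containing $Y$, and then show that they are strong derivatives outside a set from $\mathcal D(\Omega)$.

\begin{theorem}\label{th:gateaux}
Let $X$ be separable, let $Y$ be quasi-reflexive and let $K\subset Y$ be a cone. If $f:\Omega\to Y$ is locally Lipschitz and strongly cone paraconvex, then $N(f)\in\mathcal D(\Omega)$. In particular, $f$ is generically G\^ateaux differentiable.
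\end{theorem}

\begin{proof}
Replace $Y$ by the closed span of $f(\Omega)\cup\{k\}$, and $K$ by its intersection with this span. Thus we may assume that $Y$ is separable, and then so is $Y^*$. Let $(\ell_i)$ be dense in $K^*$ and let $Z$ be the closed span of $K^*$. By Fact \ref{fact:norming}, after an equivalent renorming $Y$ is a closed subspace of the separable space $Z^*$.

Let $Q$ be a countable dense subset of $X\setminus\{0\}$. For $h\in Q$ put $N_h=\bigcup_iS_h(\ell_i\circ f)$. By Lemma \ref{lem:scalar}, $N_h$ belongs to $\mathcal D(\Omega)$ and meets each line parallel to $h$ in a countable set. The difference quotients of $f$ are locally bounded and the $\ell_i$ span a dense subspace of $Z$. Hence, by the same lemma, the limit
\[
g_h(x)=w^*\text{-}\lim_{t\to0}\frac{f(x+th)-f(x)}{t}\in Z^*
\]
exists for $x\in\Omega\setminus N_h$, and $g_h$ is locally bounded and weak$^*$ continuous on $\Omega\setminus N_h$.

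For $z\in Z$ the function $s\mapsto z(f(x+sh))$ is locally Lipschitz, and its derivative is $\langle g_h(x+sh),z\rangle$ outside a countable set. We integrate and take the supremum over $\|z\|\le1$. This gives
\begin{equation}\label{eq:mean}
\Big\|\frac{f(x+th)-f(x)}{t}-y\Big\|\le\int_0^1\|g_h(x+\tau th)-y\|\,d\tau
\end{equation}
whenever $y\in Z^*$, $t\neq0$ and $x,x+th\in\Omega$. The integrand is measurable, being lower semicontinuous on the complement of a countable set.

Let $\mathcal B$ be the family of closed balls in $Z^*$ with rational radii and centres in a fixed countable dense set. For $h\in Q$ and $B\in\mathcal B$, let $F_{h,B}$ be the closure in $\Omega$ of $\{x\in\Omega\setminus N_h:g_h(x)\in B\}$. Since $B$ is weak$^*$ closed,
\begin{equation}\label{eq:ball}
g_h(x)\in B\quad\text{for all }x\in F_{h,B}\setminus N_h .
\end{equation}
Put
\[
N=\bigcup_{h\in Q}N_h\ \cup\bigcup_{h\in Q,\,B\in\mathcal B}\big(F_{h,B}\setminus D_h(F_{h,B})\big).
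\]
Then $N\in\mathcal D(\Omega)$, and it remains to show that $N(f)\subset N$.

Fix $x\in\Omega\setminus N$ and a Lipschitz constant $L$ of $f$ near $x$. Given $h\in Q$ and $\varepsilon>0$, choose $B\in\mathcal B$ which contains $g_h(x)$ and has diameter at most $\varepsilon$. Then $x\in F_{h,B}$, and so $x\in D_h(F_{h,B})$. For small $|t|$, \eqref{eq:mean} and \eqref{eq:ball} give
\[
\Big\|\frac{f(x+th)-f(x)}{t}-g_h(x)\Big\|\le\varepsilon+2L\|h\|\,\mu\{\tau\in I:x+\tau th\notin F_{h,B}\}.
\]
The last term tends to $0$ as $t\to0$. Thus the difference quotients converge in norm for every $h\in Q$, and their limit lies in $Y$.

On any bounded set of directions the quotients are $L$-Lipschitz in $h$ when $|t|$ is small. Hence the two-sided norm limit $f'(x;h)$ exists for all $h\in X$, and $\|f'(x;h)\|\le L\|h\|$. For $\ell\in K^*$ the function $\ell(f'(x;\cdot))$ is sublinear and odd, so it is linear. As $K^*$ separates points, $f'(x;\cdot)$ is linear.
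\end{proof}

\section{Sets of non-differentiability}\label{sec:sets}

In this section we determine the exceptional sets of curves. The first lemma produces a cone from a separating sequence of functionals.

\begin{definition}
Let $E$ be a Banach space and let $(z_l)_{l\in\N}\subset E^*$. A Lipschitz curve $v:I\to E$ is \emph{tame} with respect to $(z_l)$ if each $(z_l\circ v)'$ agrees almost everywhere with a function of total variation at most $2l$.
\end{definition}

\begin{lemma}\label{lem:cone}
Let $E$ be a proper closed subspace of $Y$ and let $(z_l)\subset E^*$ separate the points of $E$. Then there is a cone $K\subset Y$ with nonempty interior such that, for every tame $v:I\to E$, there is a Lipschitz $K$-convex $f:I\to Y$ with $N(v)\subset N(f)$.
\end{lemma}

\begin{proof}
Write $Y=Y_1\oplus\R k$, where $Y_1\supset E$ is a closed hyperplane, and extend each $z_l$ to $Y_1$. Let $c_l=2^{-l}(1+\|z_l\|)^{-1}$. Then
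\[
p(y)=\dist(y,E)+\sum_lc_l|z_l(y)|
\]
is a continuous norm on $Y_1$. Therefore $K=\{y+rk:y\in Y_1,\ p(y)\le r\}$ is closed, convex and pointed, and $k$ is an interior point of $K$.

Let $v$ be tame and let $\theta_l$ be a representative of $(z_l\circ v)'$ of variation at most $2l$. Let $V_l(t)$ be the variation of $\theta_l$ on $(0,t]$ and put $\varphi_l(t)=\int_0^tV_l\,d\mu$. The functions $V_l\pm\theta_l$ are nondecreasing, so $\varphi_l\pm z_l\circ v$ are convex. The function $\varphi=\sum_lc_l\varphi_l$ is Lipschitz, because $\sum_l2lc_l<\infty$.

Fix $s,t\in I$ and $\lambda\in[0,1]$. For any mapping $g$ on $I$ write $\Delta g=\lambda g(s)+(1-\lambda)g(t)-g(\lambda s+(1-\lambda)t)$. Then $\Delta v\in E$ and $|z_l(\Delta v)|\le\Delta\varphi_l$ for all $l$. Hence $p(\Delta v)\le\Delta\varphi$, which says that $f=v+\varphi k$ is $K$-convex. Since $v$ is the image of $f$ under a bounded projection, $N(v)\subset N(f)$.
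\end{proof}

The next proposition shows that Theorem \ref{th:gateaux} is sharp for curves.

\begin{proposition}\label{prop:D}
Let $E$ have a normalized basis $(e_l)_{l\in\N}$ with coordinate functionals $(z_l)$. For every $A\in\mathcal D$ there is a tame $v:I\to E$ with $A\subset N(v)$.
\end{proposition}

\begin{proof}
First consider one relatively closed set $F\subset I$ and put $U=I\setminus F$. Choose inductively finite unions of compact intervals $\emptyset=U_0\subset U_1\subset\dots\subset U$ and numbers $1=r_0>r_1>\dots$ tending to $0$ such that
\[
\mu(U\setminus U_n)\le r_{n-1}/n,\qquad \dist(U_n,F)>r_n\qquad(n\ge1).
\]
The sets $G_n=U_n\setminus U_{n-1}$ are pairwise disjoint finite unions of intervals.

Let $t\in F$ and let $J_s\subset I$ be the interval with endpoints $t$ and $t+s$. If $r_n<|s|\le r_{n-1}$, then $J_s\cap U_{n-1}=\emptyset$ and $\mu(U\setminus U_{n+1})\le|s|/(n+1)$. Hence
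\[
\mu(J_s\cap G_n)+\mu(J_s\cap G_{n+1})\ge\mu(J_s\cap U)-\frac{|s|}{n+1}.
\]
Since $n\to\infty$ as $s\to0$, it follows that
\begin{equation}\label{eq:conc}
\limsup_{s\to0}\ \sup_n\frac{\mu(J_s\cap G_n)}{|s|}>0\quad\text{for }t\in F\setminus D(F).
\end{equation}

Now let $A\subset\bigcup_m(F_m\setminus D(F_m))$, and let $G_{m,n}$ be the sets just constructed for $F_m$. Choose distinct positive integers $l(m,n)$ such that $G_{m,n}$ is a union of at most $l(m,n)$ intervals. Define
\[
g=\sum_m2^{-m}\sum_n\ind_{G_{m,n}}e_{l(m,n)},\qquad v(t)=\int_0^tg\,d\mu .
\]
Then $\|g\|\le1$. Almost everywhere, $(z_l\circ v)'$ equals $2^{-m}\ind_{G_{m,n}}$ for $l=l(m,n)$ and equals $0$ for the other $l$. So $v$ is tame.

Suppose that $v'(t)$ exists at some $t\in F_m$. Since $\dist(t,G_{m,n})>0$, we have $z_{l(m,n)}(v'(t))=0$ for every $n$. With $M=\sup_l\|z_l\|<\infty$ we obtain
\[
2^{-m}\sup_n\frac{\mu(J_s\cap G_{m,n})}{|s|}\le M\Big\|\frac{v(t+s)-v(t)}{s}-v'(t)\Big\|\longrightarrow0\quad(s\to0).
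\]
By \eqref{eq:conc}, $t\in D(F_m)$. Thus $A\subset N(v)$.
\end{proof}

We turn to spaces which are not quasi-reflexive.

\begin{definition}
An \emph{array} in a Banach space $H$ is a bounded family $(w_{j,n},w^*_{j,n})\in H\times H^*$, $j,n\in\N$, such that $\|w_{j,n}\|\le1$,
\begin{equation}\label{eq:array}
w^*_{i,m}(w_{j,n})=\begin{cases}1&\text{if } i=j\text{ and }m\le n,\\0&\text{otherwise,}\end{cases}
\end{equation}
and the $w^*_{j,n}$ separate the points of the closed span $W$ of the $w_{j,n}$. The pairs with a fixed $j$ form a \emph{column}. The \emph{kernel} of the array is $H_0=\bigcap_{j,n}\ker w^*_{j,n}$.
\end{definition}

\begin{lemma}\label{lem:array}
Let $Y_1$ be a Banach space.
\begin{itemize}
\item[(i)] If $Y_1$ is not quasi-reflexive, then some separable closed subspace $H$ of $Y_1$ has an array with nonzero kernel.
\item[(ii)] If $Y_1$ fails the RNP, then some separable closed subspace $H$ of $Y_1$ has an array whose kernel fails the RNP.
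\end{itemize}
\end{lemma}

\begin{proof}
A sequence as in Theorem \ref{th:dj} yields an array in any space containing it. Indeed, after scaling we put $w_{j,n}=e_{j,1}+\dots+e_{j,n}$ and take for $w^*_{j,n}$ norm-preserving extensions of the coordinate functionals. These are uniformly bounded because the sequence is bounded away from $0$.

(i) Let $H$ be the closed span of such a sequence and delete the first column. What remains is an array whose kernel contains $w_{1,1}\ne0$.

(ii) Let $H$ be a separable closed subspace which fails the RNP. It is not quasi-reflexive, so it has an array. Let $T:L_1(I)\to H$ be given by Theorem \ref{th:bourgain}.

We still have an array if we add to the functionals a bounded family from $W^\perp$. The same is true if we pass to a subsequence in each column. Indeed, on the span of the retained vectors, a deleted functional $w^*_{j,m}$ agrees with $w^*_{j,n}$, where $n$ is the least retained index greater than $m$. So the retained functionals separate the points of the closure of that span.

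Since $H$ is separable, we may therefore assume that each sequence $(w^*_{j,n})_n$ converges weak$^*$. By \eqref{eq:array} its limit lies in $W^\perp$. Subtracting the limit, we may assume that each $(w^*_{j,n})_n$ is weak$^*$ null. The unit ball of $L_\infty(I)$ is weakly compact in $L_1(I)$, so its image under $T$ is norm compact. Hence, for each $j$,
\[
\|T^*w^*_{j,n}\|_{L_1}=\sup_{\|\psi\|_\infty\le1}|w^*_{j,n}(T\psi)|\longrightarrow0\quad(n\to\infty).
\]
Passing to subsequences again, we arrange that $\|T^*w^*_{j,n}\|_{L_1}\le2^{-j-n}$. With $w_{j,0}=0$, the function
\[
G(t)=\sum_{j,n}(T^*w^*_{j,n})(t)\,(w_{j,n}-w_{j,n-1})
\]
is then Bochner integrable, and $w^*_{j,n}\circ G=T^*w^*_{j,n}$ by \eqref{eq:array}. Consequently the measure
\[
\nu(A)=T\ind_A-\int_AG\,d\mu
\]
takes its values in $H_0$. It has bounded variation and is absolutely continuous with respect to $\mu$. It has no Bochner density, since $A\mapsto T\ind_A$ has none. Thus $H_0$ fails the RNP.
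\end{proof}

We now show that every Lipschitz curve in the kernel is close to a tame curve. A bounded measurable function can be expanded in indicators of compact sets, and each such indicator can be expanded in indicators of intervals. We record these two expansions in two groups of columns.

\begin{proposition}\label{prop:perturb}
Let $H$ be a separable Banach space with an array, let $E=\overline{H_0+W}$ and let $0<\delta\le1$. There is a sequence $(z_l)\subset E^*$ separating the points of $E$ such that, for every $1$-Lipschitz $u:I\to H_0$, there is a tame $v:I\to E$ with $\Lip(v-u)\le3\delta$.
\end{proposition}

\begin{proof}
Relabel the columns by the disjoint union $\N\cup\N^2$, so that a column index $j$ is either a number $i$ or a pair $(i,n)$. Put
\[
s_j=w^*_{j,1},\qquad d_{j,n}=w^*_{j,n}-w^*_{j,n+1}.
\]
By \eqref{eq:array}, $s_j$ equals $1$ on the vectors of column $j$ and vanishes on the other columns. The functional $d_{j,n}$ equals $1$ at $w_{j,n}$ and vanishes at the other vectors of the array. All these functionals vanish on $H_0$.

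The bounded sequence $(w^*_{j,n})_n$ tends to $0$ at every point of $H_0$ and at every vector of the array, hence at every point of $E$. If $d_{j,n}(y)=0$ for all $n$, then $w^*_{j,n}(y)$ does not depend on $n$. So for $y\in E$ and each $j$,
\begin{equation}\label{eq:column}
d_{j,n}(y)=0\text{ for all }n\quad\Longrightarrow\quad w^*_{j,n}(y)=0\text{ for all }n.
\end{equation}

Since $H$ is separable, there are $\xi_i\in H^*$ with $\|\xi_i\|\le1$ and $\bigcap_i\ker\xi_i=W$. Let $(z_l)$ enumerate the restrictions to $E$ of the functionals
\[
a_i=s_i-\delta2^{-i}\xi_i,\qquad b_{i,n}=s_{(i,n)}-2^{-n}d_{i,n},\qquad d_{(i,n),m},
\]
where $i,n,m\in\N$. Suppose that they all vanish at $y\in E$. By \eqref{eq:column}, all $w^*_{(i,n),m}$ vanish at $y$. In particular $s_{(i,n)}(y)=0$, so $b_{i,n}(y)=0$ gives $d_{i,n}(y)=0$. By \eqref{eq:column} again, all $w^*_{i,n}$ vanish at $y$. Thus $y\in H_0$ and $s_i(y)=0$. Now $a_i(y)=0$ gives $\xi_i(y)=0$ for all $i$. Hence $y\in H_0\cap W=\{0\}$, and $(z_l)$ separates the points of $E$.

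Let $u:I\to H_0$ be $1$-Lipschitz and put $\theta_i=\delta2^{-i}(\xi_i\circ u)'$, so that $|\theta_i|\le\delta2^{-i}$. Binary expansion writes the positive and negative parts of $\theta_i$ in the form $\delta2^{-i}\sum_{q\ge1}2^{-q}\ind_{A_q}$ with measurable sets $A_q$. Up to a null set, each $A_q$ is a disjoint union of countably many compact sets. We thus obtain compact sets $F_{i,n}\subset I$, possibly empty, and numbers $\lambda_{i,n}$ with $|\lambda_{i,n}|\le\delta2^{-i}$ such that
\begin{equation}\label{eq:first}
\theta_i=\sum_n\lambda_{i,n}\ind_{F_{i,n}},\qquad\sum_n|\lambda_{i,n}|\ind_{F_{i,n}}\le\delta2^{-i}\quad\text{a.e.}
\end{equation}
Let $J_{i,n,1}=I$. Let $J_{i,n,m}$, $m\ge2$, be the components of $I\setminus F_{i,n}$, followed by empty sets if there are only finitely many. With $\epsilon_1=1$ and $\epsilon_m=-1$ for $m\ge2$, we have
\begin{equation}\label{eq:second}
\ind_{F_{i,n}}=\sum_m\epsilon_m\ind_{J_{i,n,m}},\qquad\sum_m\ind_{J_{i,n,m}}\le2 .
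\end{equation}
Define
\[
g=\sum_{i,n}\lambda_{i,n}\Big(\ind_{F_{i,n}}w_{i,n}+2^{-n}\sum_m\epsilon_m\ind_{J_{i,n,m}}w_{(i,n),m}\Big).
\]
By \eqref{eq:first} and \eqref{eq:second}, the sum of the norms of all terms is almost everywhere at most $\sum_i(\delta2^{-i}+2\delta2^{-i})=3\delta$. So $g:I\to W$ is Bochner integrable, and the curve $v(t)=u(t)+\int_0^tg\,d\mu$ satisfies $\Lip(v-u)\le3\delta$.

The functionals $s_j$ and $d_{j,n}$ vanish on the range of $u$, and the $\xi_i$ vanish on the range of $g$. Therefore, almost everywhere,
\begin{align*}
(a_i\circ v)'&=\sum_n\lambda_{i,n}\ind_{F_{i,n}}-\theta_i=0,\\
(b_{i,n}\circ v)'&=2^{-n}\lambda_{i,n}\Big(\sum_m\epsilon_m\ind_{J_{i,n,m}}-\ind_{F_{i,n}}\Big)=0,\\
(d_{(i,n),m}\circ v)'&=2^{-n}\lambda_{i,n}\epsilon_m\ind_{J_{i,n,m}} .
\end{align*}
Each right-hand side has variation at most $2$. Hence $v$ is tame.
\end{proof}

Let $\mathcal N(Y)$ be the family of all $A\subset I$ such that $A\subset N(f)$ for some locally Lipschitz $f:I\to Y$ which is strongly cone paraconvex with respect to some cone in $Y$. We can now describe this family.

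\begin{theorem}\label{th:sets}
For every nonzero Banach space $Y$, the family $\mathcal N(Y)$ consists exactly of
\begin{itemize}
\item[(a)] the countable sets, if $\dim Y<\infty$;
\item[(b)] the sets from $\mathcal D$, if $Y$ is quasi-reflexive and $\dim Y=\infty$;
\item[(c)] the null sets, if $Y$ has the RNP and is not quasi-reflexive;
\item[(d)] all subsets of $I$, if $Y$ fails the RNP.
\end{itemize}
Moreover, there is one cone $K\subset Y$ with nonempty interior such that every $A\in\mathcal N(Y)$ is contained in $N(f)$ for some Lipschitz $K$-convex $f:I\to Y$.
\end{theorem}

\begin{proof}
We first show that no other sets occur. In case (a), $K^*$ contains a basis of $Y^*$ for every cone $K$, so $N(f)$ is countable by Lemma \ref{lem:scalar}. In case (b) we apply Theorem \ref{th:gateaux}, and in case (c) Theorem \ref{th:rnp}.

It remains to construct the cone and the curves. Let $Y_1$ be a closed hyperplane of $Y$. If $Y$ is infinite-dimensional, is not quasi-reflexive, or fails the RNP, then the same is true of $Y_1$.

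(a) Take any cone $K$ with nonempty interior and $k\in K\setminus\{0\}$. For $A\subset\{t_n:n\in\N\}\subset I$ put $f(t)=\sum_n2^{-n}|t-t_n|\,k$.

(b) Let $E$ be the closed span of a normalized basic sequence in $Y_1$. Apply Proposition \ref{prop:D} and Lemma \ref{lem:cone}.

(c) Take $H\subset Y_1$ and an array from Lemma \ref{lem:array}(i), and fix a unit vector $y_0\in H_0$. Proposition \ref{prop:perturb} with $\delta=1/4$ gives $E$ and $(z_l)$. Let $K$ be the corresponding cone from Lemma \ref{lem:cone}.

For a null set $A$ we use a classical construction; cf.\ \cite{Zah46}. Choose open sets $I=O_0\supset O_1\supset\dots\supset A$ such that $\mu(O_{n+1}\cap J)\le2^{-n-1}\mu(J)$ for every component $J$ of $O_n$. Put
\[
\psi(t)=\int_0^t\sum_{n\ge0}(-1)^n\ind_{O_n\setminus O_{n+1}}\,d\mu .
\]
Let $t\in A$. The component of $O_n$ containing $t$ has length tending to $0$, and the mean of $\psi'$ over it differs from $(-1)^n$ by at most $2^{-n}$. This mean is a convex combination of two difference quotients of $\psi$ at $t$. Hence the $1$-Lipschitz curve $u=\psi y_0$ satisfies $\omega(u,t)\ge2$. For the tame curve $v$ of Proposition \ref{prop:perturb}, inequality \eqref{eq:osc} gives $\omega(v,t)\ge2-6\delta>0$. So $A\subset N(v)$, and Lemma \ref{lem:cone} provides $f$.

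(d) Take $H\subset Y_1$ and an array from Lemma \ref{lem:array}(ii). By Theorem \ref{th:rnp} there are $\varepsilon\in(0,1)$ and a $1$-Lipschitz $u:I\to H_0$ with $\omega(u,\cdot)\ge\varepsilon$. Apply Proposition \ref{prop:perturb} with $\delta=\varepsilon/7$. By \eqref{eq:osc}, the resulting tame curve is nowhere differentiable. Lemma \ref{lem:cone} gives $K$ and $f$ with $N(f)=I$.
\end{proof}

Since $K$ has nonempty interior, all these curves are locally vector-bounded. For comparison, let the cone be normal and let $Y$ be separable and reflexive. Then one-sided derivatives exist everywhere \citep[Theorem 2]{BL17}. They can differ only on the countable set $\bigcup_iS_1(\ell_i\circ f)$, with $\ell_i$ as in Section \ref{sec:gateaux}. Thus, in an infinite-dimensional space of this kind, dropping normality enlarges the family of exceptional sets from the countable sets to $\mathcal D$.

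\section{Fr\'echet differentiability}\label{sec:frechet}

We begin with pairs of spaces for which $\mathcal L(X,Y)$ is separable, such as $X=\ell_p$ and $Y=\ell_q$ with $1\le q<p<\infty$. This hypothesis is taken from \cite{VZ13}, where $Y$ is countably Daniell.

\begin{theorem}\label{th:frechet}
Let $\mathcal L(X,Y)$ be separable. The following are equivalent:
\begin{itemize}
\item[(i)] $Y$ is quasi-reflexive;
\item[(ii)] for every cone in $Y$, every locally Lipschitz strongly cone paraconvex mapping from an open convex subset of $X$ into $Y$ is generically Fr\'echet differentiable.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). The space $X^*$ embeds in $\mathcal L(X,Y)$, so $X$ is separable. We keep the notation and the renorming from the proof of Theorem \ref{th:gateaux}, and write $f'(x)$ for the G\^ateaux derivative at $x\in\Omega\setminus N$.

For $T$ in a countable dense subset of $\mathcal L(X,Y)$ and rational $\varepsilon>0$, let $P_{T,\varepsilon}$ be the closure in $\Omega$ of $\{x\in\Omega\setminus N:\|f'(x)-T\|\le\varepsilon\}$. Weak$^*$ continuity of $g_h$ gives
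\begin{equation}\label{eq:operator}
\|g_h(x)-Th\|\le\varepsilon\|h\|\quad\text{for }h\in Q,\ x\in P_{T,\varepsilon}\setminus N_h .
\end{equation}
The union of $N$ and the boundaries of all $P_{T,\varepsilon}$ is meagre. Let $x\in\Omega$ lie outside it. Given a rational $\varepsilon>0$, choose $T$ with $\|f'(x)-T\|\le\varepsilon$. Then $P_{T,\varepsilon}$ contains a ball of some radius $r>0$ around $x$. By \eqref{eq:mean} and \eqref{eq:operator},
\[
\|f(x+h)-f(x)-Th\|\le\varepsilon\|h\|
\]
for $h\in Q$ with $\|h\|<r$, and by continuity for all $\|h\|<r$. Hence $\|f(x+h)-f(x)-f'(x)h\|\le2\varepsilon\|h\|$ for these $h$, and $f$ is Fr\'echet differentiable at $x$.

(ii)$\Rightarrow$(i). Suppose that $Y$ is not quasi-reflexive. Let $A\subset I$ be a dense $G_\delta$ null set. By Theorem \ref{th:sets} there are a cone $K$ and a Lipschitz $K$-convex curve $f$ with $A\subset N(f)$. For $x^*\in X^*\setminus\{0\}$, the mapping $f\circ x^*$ is Lipschitz and $K$-convex on $(x^*)^{-1}(I)$. It is not G\^ateaux differentiable at any point of the dense $G_\delta$ subset $(x^*)^{-1}(A)$.
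\end{proof}

Separability of $X^*$ cannot replace that of $\mathcal L(X,Y)$. To see this, we adapt the standard example $(a_n)\mapsto(|a_n|)$ on $\ell_2$ to a given target space.

\begin{proposition}\label{prop:nowhere}
If $Y$ is quasi-reflexive and $\dim Y=\infty$, then there are a Banach space $X$ with separable dual, a cone $K\subset Y$ and a Lipschitz $K$-convex $f:X\to Y$ which is nowhere Fr\'echet differentiable.
\end{proposition}

\begin{proof}
Separable subspaces of $Y$ have separable duals, so $Y$ contains a normalized weakly null basic sequence $(e_n)$. For $m\ge1$, let $\Sigma_m$ consist of all $\sigma\in\{-1,0,1\}^{\N}$ for which some $y^*\in B_{Y^*}$ satisfies $|y^*(e_n)|\ge2^{-m}|\sigma_n|$ for all $n$. This set is compact because $B_{Y^*}$ is weak$^*$ compact. Its elements have finite supports because $(e_n)$ is weakly null. Hence $\Sigma=\bigcup_m2^{-m/2}\Sigma_m$ is a countable compact subset of $[-1,1]^{\N}$.

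Let $X\subset C(\Sigma)$ be the closed span of the coordinate functions $u_n$. Then $X^*$ is separable, being a quotient of $\ell_1(\Sigma)$. Since $\Sigma$ is invariant under changes of signs, $(u_n)$ is an unconditional basis of $X$, and $\|u_n\|=2^{-1/2}$.

For $y^*\in B_{Y^*}$, the set $\{n:2^{-m}<|y^*(e_n)|\le2^{1-m}\}$ is the support of an element of $\Sigma_m$. So for finitely supported sequences with $|b_n|\le|a_n|$ we obtain
\[
\Big\|\sum_nb_ne_n\Big\|\le\sum_m2^{1-m}2^{m/2}\Big\|\sum_na_nu_n\Big\|\le5\Big\|\sum_na_nu_n\Big\|.
\]
Therefore $f(\sum_na_nu_n)=\sum_n|a_n|e_n$ defines a Lipschitz mapping on $X$. It is convex with respect to the cone of all convergent series $\sum_nb_ne_n$ with $b_n\ge0$. For $x=\sum_na_nu_n$ we have $a_n\to0$, and so for every $t>0$
\[
\|f(x+tu_n)+f(x-tu_n)-2f(x)\|=2\max\{t-|a_n|,0\}\longrightarrow2t
\]
as $n\to\infty$. This rules out Fr\'echet differentiability at $x$.
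\end{proof}

\section{Conclusions}

The preceding results determine how far Theorem \ref{th:rol} extends to locally Lipschitz mappings when the cone remains arbitrary.

\begin{theorem}
Let $Y$ be a Banach space. Consider all cones in $Y$ and all locally Lipschitz strongly cone paraconvex mappings from open convex subsets of separable Banach spaces $X$ into $Y$.
\begin{itemize}
\item[(i)] All these mappings with $X$ Asplund are generically Fr\'echet differentiable if and only if $\dim Y<\infty$.
\item[(ii)] All these mappings are generically G\^ateaux differentiable if and only if $Y$ is quasi-reflexive.
\item[(iii)] All these mappings have a point of G\^ateaux differentiability if and only if $Y$ has the RNP.
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (ii) follows from Theorem \ref{th:gateaux} and from Theorem \ref{th:sets} applied to a dense $G_\delta$ null set. In (i), sufficiency follows from Theorem \ref{th:frechet}, since a separable Asplund space has separable dual. Necessity follows from Proposition \ref{prop:nowhere} if $Y$ is quasi-reflexive, and from the curve used for (ii) otherwise. In (iii), sufficiency is the known theorem that a Lipschitz mapping from an open subset of a separable space into a space with the RNP is G\^ateaux differentiable outside an Aronszajn null set \citep[Theorem 6.42]{BeLi00}. Necessity is Theorem \ref{th:sets}(d).
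\end{proof}

The exact description in Theorem \ref{th:sets} is proved for curves only. For $\dim X\ge2$, Theorem \ref{th:gateaux} gives an upper bound for the exceptional sets, and we do not claim that it is sharp.

\end{document}
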